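# Sharp rank bounds for the pointwise approximation of high-order correlation functions of Matérn random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-point correlation of a Gaussian random field has low-rank approximations whose $L^2$ error decays at a rate independent of $d$, and its computed Tensor Train ranks grow only slowly with $d$. We determine how much of this survives when every value of the correlation must be reproduced with a small relative error. For a Matérn field of smoothness $\kappa$ on a bounded domain in $\mathbb R^n$ and even $d$, the rank needed for a fixed accuracy is $\exp(\Theta(d^{\,n/(2n+2\kappa)}))$. The lower bound holds for a single matricization. The upper bound is attained by a symmetric canonical decomposition. Below this threshold, we find the logarithm of the best approximation factor up to constants. Above it, all the algebraic rates known in $L^2$ hold pointwise, and their limiting exponent cannot be improved. The upper bound passes without loss to diffusion equations with Matérn forcing.

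**Keywords:** Gaussian random fields, $d$-point correlations, relative error, Tensor Train decomposition, lower bounds, metric entropy.

## 1 Introduction

Let $f$ be a centered Gaussian random field on a bounded domain $D\subset\mathbb R^n$. We study the tensor ranks needed to approximate its $d$-point correlation
$$\mu_f^d(x_1,\dots,x_d)=\mathbb E[f(x_1)\cdots f(x_d)]$$
for large even $d$. Kressner, Kumar, Nobile and Tobler [8, Theorem 2.3] showed that, if the Karhunen-Loève (KL) eigenvalues $\lambda_j$ are $p$-summable for some $p<1$, then $r$ products of KL eigenfunctions give an $L^2$ error of at most
$$r^{\frac12-\frac1p}\Big[\gamma_d\Big(\sum_j\lambda_j^p\Big)^{d/2}\Big]^{1/p},\qquad \gamma_d=(d-1)!!. \tag{1}$$
For a Matérn field of smoothness $\kappa$, set
$$\alpha=1+\frac{2\kappa}{n},\qquad \theta=\frac1{1+\alpha}=\frac{n}{2n+2\kappa}.$$
Then $\lambda_j\asymp j^{-\alpha}$, so (1) yields every rate $r^{-s}$ with $s<\alpha-\frac12$. The constant in (1) grows like $\exp(c\,d\log d)$, even after division by $\|\mu_f^d\|_{L^2}$. However, the Tensor Train (TT) ranks computed in [8] for $d\le20$ depend only weakly on $d$.

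We ask how far these results can be strengthened, both in the error criterion and in the dependence on $d$. An $L^2$ bound controls neither point values nor traces on diagonals. When it is transferred to the solution of a partial differential equation (PDE), it is multiplied by the $d$-th power of the norm of the solution operator [8, Section 5.1]. Since the Matérn covariance is positive, one can instead require of an approximation $g$ that
$$e^{-t}\mu_f^d\le g\le e^{t}\mu_f^d\quad\text{on }D^d. \tag{2}$$
This gives a relative error of at most $e^t-1$ in every $L^p$ norm and on every diagonal, and it is preserved by positive solution operators. We call the least such $t$ the *distortion* of $g$.

Our main result, Theorem 4.3, describes the best distortion $\Delta_d(r)$ at rank $r$ for Matérn fields. There are two regimes:
$$\Delta_d(r)\asymp \frac{d}{(\log 2r)^{\alpha}}\quad\text{if }\log 2r\le c\,d^\theta,\qquad\qquad \Delta_d(r)\le e^{C_sd^\theta}r^{-s}\quad\text{for }0<s<\alpha-\tfrac12 .$$
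The exponent $\alpha-\frac12$ cannot be increased. Thus, when the factors may be chosen freely, the rates in (1) hold in the much stronger sense (2), and the best possible constant is $\exp(\Theta(d^\theta))$.

For the exponential covariance on an interval, a fixed relative accuracy costs rank $\exp(\Theta(d^{1/3}))$. Every approximation of polynomial rank is then wrong somewhere by a factor $\exp(c\,d/\log^2d)$. The statements are the same for the TT format [10], for the Canonical Polyadic (CP) format, and for the middle matricization alone.

The earlier bounds that we know of concern additive errors. Rank bounds in $L^2$ are given in [13] for Sobolev classes and in [12] for Gaussian densities. The spectral estimates for polynomial kernels and features of Gaussian vectors in [11, 14] concern a fixed degree. The closest entrywise result is due to Budzinskiy [4]. It bounds the maximum-norm TT error at the rate $r^{-1/2}$, relative to a factorization quasinorm, and the known bound on its constant grows superexponentially in $d$.

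Our proofs use several existing ideas. The lower bound rests on the fact that a nearly diagonal matrix has large rank, see e.g. [1]. Barvinok and Samorodnitsky [3] showed that matrix scaling determines a hafnian with comparable positive entries up to a polynomial factor. Lemmas 2.3 and 2.4 give a Gaussian version of this, with an additional weighted estimate that we need. The construction in Section 3 combines the localized expansions of [2], the assembly of Gaussian cubature rules from boxes as in [5], the gain from vanishing first moments exploited in [15], and random sampling of a remainder as in [9].

Section 2 relates the distortion to the metric entropy of a set determined by the covariance. Section 3 constructs approximations with algebraic convergence rates. Section 4 combines these results for the Matérn family and shows that faster eigenvalue decay never gives polynomial ranks, unless the KL expansion is finite. Section 5 treats elliptic PDEs.

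## 2 Pointwise approximation of $d$-point correlations and metric entropy

Let $D\subset\mathbb R^n$ be nonempty, open and bounded, and let $K$ be the covariance of $f$. Throughout, $d=2k\ge2$, $\mathbf x=(x_1,\dots,x_d)$ and $\mu=\mu_f^d$. By Isserlis' formula, $\mu$ is a hafnian, that is, a sum over the $\gamma_d$ perfect matchings $\mathcal M$ of $\{1,\dots,d\}$:
$$\mu(\mathbf x)=\operatorname{haf}\big(K(x_i,x_j)\big)=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}K(x_i,x_j). \tag{3}$$
For $K\ge0$, let $\Delta(g)\in[0,\infty]$ be the infimum of all $t\ge0$ that satisfy (2). We write $\Delta_d^{\rm mid}(r)$, $\Delta_d^{\rm TT}(r)$, $\Delta_d^{\rm CP}(r)$ and $\Delta_d^{\rm sym}(r)$ for the infimum of $\Delta(g)$ over the following classes.

- **mid:** the $(1,\dots,k)$-matricization of $g$ has rank at most $r$. That is, $g$ is a sum of $r$ products $g'(x_1,\dots,x_k)\,g''(x_{k+1},\dots,x_d)$.
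- **TT:** every $(1,\dots,p)$-matricization of $g$ has rank at most $r$.
- **CP:** $g$ is a sum of $r$ products $v_1(x_1)\cdots v_d(x_d)$.
- **sym:** $g$ is a sum of $r$ *symmetric terms* $\omega\,v(x_1)\cdots v(x_d)$, with $\omega\in\mathbb R$ and real $v\in C(\overline D)$.

The classes are nested, so
$$\Delta_d^{\rm mid}(r)\le\Delta_d^{\rm TT}(r)\le\Delta_d^{\rm CP}(r)\le\Delta_d^{\rm sym}(r). \tag{4}$$
The constants $c,C>0$ may depend on the field, on $D$ and on fixed exponents. They never depend on $d$, $r$ or $\mathbf x$.

We use three assumptions, in which $\kappa>0$. Each result states which of them it needs.

**(A1)** $K$ is Hölder continuous on $\overline D\times\overline D$, $K(x,x)=1$, and $K\ge\delta$ for some $\delta\in(0,1)$.

**(A2)** $K(x,y)=\sum_j\psi_j(x)\psi_j(y)$ with $\psi_j\in C(\overline D)$, and the indices are divided into levels $I_0,I_1,\dots$ such that
$$\sharp I_\ell\le C2^{n\ell},\qquad \sup_x\sum_{j\in I_\ell}|\psi_j(x)|\le C2^{-\kappa\ell}.$$

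**(A3)** There is a ball $D_0\subset D$ such that, for all $\chi\in C_c^\infty(D_0)$ and all finitely supported signed measures $\nu$ on $D$,
$$\Big|\int\chi\,d\nu\Big|\le C\,\|\chi\|_{H^{\kappa+n/2}(\mathbb R^n)}\Big\|\int f\,d\nu\Big\|_{L^2(\Omega)}.$$

**Matérn family.** A unit-variance Matérn field with smoothness $\kappa$ and correlation length $l_c$ has spectral density proportional to $(l_c^{-2}+|\omega|^2)^{-\kappa-n/2}$. Its covariance is positive and Hölder continuous, which gives (A1). An expansion satisfying (A2) is constructed, for every $\kappa,l_c>0$ and every bounded domain, by Bachmayr, Cohen and Migliorati [2, Section 4]. Fourier inversion and the Cauchy–Schwarz inequality give (A3) for every ball in $D$, and in fact for all finite signed measures on $\overline D$.

The ranks will be governed by the set of normalized positive averages of the field,
$$\mathcal S=\Big\{U=\sum_{i=1}^m c_if(z_i):\ m\in\mathbb N,\ z_i\in D,\ c_i\ge0,\ \mathbb E U^2=1\Big\},$$
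through its separation numbers
$$\eta_r=\sup_{U_0,\dots,U_r\in\mathcal S}\ \min_{i\ne j}\|U_i-U_j\|_{L^2(\Omega)}.$$
Theorems 2.2 and 2.5 show that, under (A1), the best distortion is of order $d\,\eta_r^2$ up to additive terms of order $\log(dr)$.

### 2.1 Lower bound for a single matricization

**Lemma 2.1.** *Let $U,U'$ be jointly Gaussian standard normal variables with $\mathbb E[UU']\ge0$. For $1\le p\le k$,*
$$\mathbb E\big[U^p\,U'^{\,d-p}\big]\le2\gamma_d\exp\big(-\tfrac p4\|U-U'\|_{L^2(\Omega)}^2\big).$$

*Proof.* In distribution, $U=\beta Z_1+\beta'Z_2$ and $U'=\beta Z_1-\beta'Z_2$, where $Z_1,Z_2$ are independent standard normal variables and
$$\beta^2=1-\tfrac14\|U-U'\|_{L^2(\Omega)}^2\ \ge\ \beta'^2=1-\beta^2.$$
Hence $|UU'|\le\beta^2\max(Z_1^2,Z_2^2)$ and $\mathbb E|UU'|^k\le2\gamma_d\beta^{2k}$. Hölder's inequality gives
$$\mathbb E\big[|UU'|^p|U'|^{d-2p}\big]\le(2\gamma_d\beta^{2k})^{p/k}\gamma_d^{1-p/k}\le2\gamma_d\beta^{2p}.$$
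The claim follows from $1-y\le e^{-y}$. □

**Theorem 2.2.** *Assume $K\ge0$. Suppose that $g$ has rank at most $r$ with respect to a splitting of the variables into groups of sizes $p\le k$ and $d-p$. Then*
$$\Delta(g)\ge\frac p8\,\eta_r^2-\frac12\log2r .$$

*Proof.* Let $g$ satisfy (2). Since $\mu$ is symmetric, we may assume that the first group is $x_1,\dots,x_p$. Take $U_i=\int f\,d\nu_i\in\mathcal S$, $i=0,\dots,r$, with mutual distances at least $\eta$, where the measures $\nu_i\ge0$ are finitely supported. Consider the $(r+1)\times(r+1)$ matrix
$$A_{ij}=\int g\ d\big(\nu_i^{\otimes p}\otimes\nu_j^{\otimes(d-p)}\big).$$
Integrating (2) and applying Lemma 2.1, we obtain
$$A_{ii}\ge e^{-t}\gamma_d,\qquad 0\le A_{ij}\le2e^t\gamma_de^{-p\eta^2/4}\quad(i\neq j).$$
The matrix has rank at most $r$, so it is not strictly diagonally dominant. Therefore $e^{-t}\le2r\,e^te^{-p\eta^2/4}$. Taking logarithms and the supremum over the $U_i$ completes the proof. □

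This proof uses much less than (2). It only requires that $g$ reproduce the mixed moments of any two positive averages of $f$.

### 2.2 Upper bound by scaling

Assume (A1). Write $f=\sum_jY_j\psi_j$ with independent standard normal variables $Y=(Y_j)$. Any such expansion may be used; when (A2) holds, we take the one given there. The vectors $\psi(x)=(\psi_j(x))_j\in\ell^2$ satisfy $\langle\psi(x),\psi(y)\rangle=K(x,y)$.

We identify $\mathcal S$ isometrically with the set of unit vectors $a=\sum_ic_i\psi(z_i)$ with $c_i\ge0$, and we put $a(x)=\langle a,\psi(x)\rangle$. From $\delta\le K\le1$ it follows that
$$1\le\sum_ic_i\le\delta^{-1/2},\qquad \delta\le a(x)\le1. \tag{5}$$
For $a\in\mathcal S$ and $\mathbf x\in D^d$, define
$$B_{ij}=\frac{K(x_i,x_j)}{a(x_i)a(x_j)}\in[\delta,\delta^{-2}],\qquad \Pi_a(\mathbf x)=\gamma_d\prod_{i=1}^da(x_i).$$

**Lemma 2.3.** *Under (A1), $\Pi_a(\mathbf x)\le d^{\,C}\mu(\mathbf x)$ for all $a\in\mathcal S$ and $\mathbf x\in D^d$.*

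*Proof.* Let $J$ be a set of $2m$ indices. Since $\|a\|=1$,
$$\sum_{i,j\in J}B_{ij}=\Big\|\sum_{i\in J}\frac{\psi(x_i)}{a(x_i)}\Big\|^2\ge\Big\langle a,\sum_{i\in J}\frac{\psi(x_i)}{a(x_i)}\Big\rangle^2=(2m)^2 .$$
Together with the bounds on the entries of $B$, this gives
$$\frac1{2m}\sum_{i,j\in J,\ i\ne j}B_{ij}\ge\max\{2m-\delta^{-2},\,(2m-1)\delta\}.$$
The principal submatrices of $B$ satisfy
$$\operatorname{haf}B_J=\frac1{2m}\sum_{i,j\in J,\ i\ne j}B_{ij}\operatorname{haf}B_{J\setminus\{i,j\}}.$$
Induction on $m$ therefore yields
$$\operatorname{haf}B\ge\gamma_d\prod_{m=1}^k\max\Big\{1-\frac{\delta^{-2}}{2m-1},\,\delta\Big\}\ge d^{-C}\gamma_d .$$
By (3), $\mu(\mathbf x)=\operatorname{haf}B\cdot\prod_ia(x_i)$, and the claim follows. □

For each $\mathbf x$, one choice of $a$ makes this estimate nearly tight.

**Lemma 2.4.** *Assume (A1). For every $\mathbf x\in D^d$ there is $a\in\mathcal S$ with*
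$$\frac1d\sum_{i=1}^d\frac{\psi(x_i)}{a(x_i)}=a. \tag{6}$$
*Put $Y_a=\sum_ja_jY_j$ and $Y^\perp=Y-Y_aa$; these are independent. There is a function $Z\ge0$ of $Y^\perp$ with $\mathbb E\,e^{(1+\delta)Z/2}\le C$ such that, for all $b,u\ge0$,*
$$e^{u|Y_a|}\prod_{i=1}^d\big(|f(x_i)|+b\big)\le\Pi_a(\mathbf x)\exp\Big(1+\frac{b\sqrt d}{\delta}+2u\sqrt d+u^2+\frac{d-1}{2d}Y_a^2+\frac Z2\Big). \tag{7}$$
*In particular, $\mu(\mathbf x)\le C\sqrt d\;\Pi_a(\mathbf x)$.*

*Proof.* Maximize $\prod_ia(x_i)$ over the unit vectors $a$ in the span of the $\psi(x_i)$ that satisfy $a(x_i)\ge0$ for all $i$. The choice $a=\psi(x_1)$ shows that the maximum is positive. At a maximizer, $\sum_i\psi(x_i)/a(x_i)$ is a multiple of $a$. Taking the inner product with $a$ shows that the multiple is $d$. This proves (6), which also shows that $a\in\mathcal S$.

Set $\xi_i=f(x_i)/a(x_i)-Y_a$ and $Z=\frac1d\sum_i\xi_i^2$. The $\xi_i$ are functions of $Y^\perp$, and their covariance matrix is $B-\mathbf 1\mathbf 1^T$. By (6), we have $\sum_i\xi_i=0$ and $B\mathbf 1=d\mathbf 1$.

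The symmetric matrix $(B-\delta\mathbf 1\mathbf 1^T)/d$ has nonnegative entries and row sums $1-\delta$, so its norm is $1-\delta$. On $\mathbf 1^\perp$ it agrees with $(B-\mathbf 1\mathbf 1^T)/d$, which annihilates $\mathbf 1$. The eigenvalues $\beta_l$ of the latter matrix thus lie in $[0,1-\delta]$, and their sum is at most $\delta^{-2}$. Hence
$$\mathbb E\,e^{(1+\delta)Z/2}=\prod_l\big(1-(1+\delta)\beta_l\big)^{-1/2}\le\exp(\delta^{-4}).$$

Define $S\ge0$ by $S^2=\frac1d\sum_if(x_i)^2/a(x_i)^2=Y_a^2+Z$. The inequalities between the geometric, arithmetic and quadratic means, followed by $y\le e^{y-1}$, give
$$\prod_i\frac{|f(x_i)|+b}{a(x_i)}\le(S+b/\delta)^d\le d^ke^{-d}\exp\big(\sqrt d\,(S+b/\delta)\big).$$
Let $\lambda=1-1/d\ge\frac12$. Since $|Y_a|\le S$,
$$\sqrt d\,S+u|Y_a|\le\frac{\lambda S^2}{2}+\frac{(\sqrt d+u)^2}{2\lambda}\le\frac{\lambda Y_a^2+Z}{2}+k+1+2u\sqrt d+u^2 .$$
Concavity of the logarithm gives $\log\gamma_d\ge\frac12\int_0^d\log y\,dy$, that is, $d^ke^{-k}\le\gamma_d$. This proves (7). The last assertion follows by taking expectations with $b=u=0$, because $\mathbb E\,e^{\lambda Y_a^2/2}=\sqrt d$. □

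**Theorem 2.5.** *Under (A1), for all $r\ge1$,*
$$\Delta_d^{\rm sym}(r)\le C\,d\,\eta_r^2+\log r+C\log d .$$

*Proof.* Let $\mathcal N\subset\mathcal S$ be a maximal set whose mutual distances exceed $\eta_r$. Then $\sharp\mathcal N\le r$, and every element of $\mathcal S$ lies within $\eta_r$ of $\mathcal N$. Put $g=\sum_{a'\in\mathcal N}\Pi_{a'}$. Lemma 2.3 gives $g\le r\,d^{\,C}\mu$.

Given $\mathbf x$, take $a$ from Lemma 2.4 and $a'\in\mathcal N$ with $\|a-a'\|\le\eta_r$. By (5) and (6), the ratios $y_i=a'(x_i)/a(x_i)$ satisfy
$$y_i\ge\delta,\qquad|y_i-1|\le\eta_r/\delta,\qquad\sum_i(y_i-1)=d(\langle a,a'\rangle-1)\ge-d\eta_r^2/2 .$$
Since $\log y\ge y-1-(y-1)^2/(2\delta^2)$ for $y\ge\delta$, we obtain
$$g(\mathbf x)\ge\Pi_{a'}(\mathbf x)\ge e^{-Cd\eta_r^2}\,\Pi_a(\mathbf x)\ge c\,d^{-1/2}e^{-Cd\eta_r^2}\mu(\mathbf x).\qquad\square$$

## 3 Construction of approximations with algebraic rates

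Theorem 2.5 never gives a small distortion. To obtain one, we construct a cubature rule for
$$\mu(\mathbf x)=\mathbb E\,P_{\mathbf x}(Y),\qquad P_{\mathbf x}(y)=\prod_{i=1}^df_y(x_i),\qquad f_y=\sum_jy_j\psi_j .$$
Each node $y$ contributes one symmetric term. We divide the parameter space into boxes, construct a rule on each box, and distribute the nodes among the boxes independently of $\mathbf x$. Assumptions (A1) and (A2) hold throughout this section.

### 3.1 Partition of the parameter space

Fix $0<\sigma<\kappa$ and $q>n/(2\sigma)$, and put $R=2^\sigma$. Let $L\ge0$ be an integer and $N=2^{nL}$. Constants will not depend on $L$. For $j\in I_\ell$, define
$$\tau_j=\begin{cases}2^{(\kappa+1)(\ell-L)},&\ell\le L,\\ 2^{(\kappa-\sigma)(\ell-L)/2},&\ell>L,\end{cases}\qquad w_j=1+(\ell-L)_+,\qquad\rho_j=R^{w_j}.$$
Summing geometric series over the levels in (A2), and using (5), gives
$$b:=2\sup_x\sum_j\rho_j\tau_j|\psi_j(x)|\le C2^{-\kappa L},\qquad \sup_{a\in\mathcal S}\sum_j\tau_j|a_j|\le C2^{-\kappa L},\qquad\sum_j\rho_j^{-2q}\le CN. \tag{8}$$
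For a finitely supported integer sequence $\mathbf m$, define the box
$$Q_{\mathbf m}=\prod_j\big[(2m_j-1)\tau_j,\ (2m_j+1)\tau_j\big).$$
These boxes are disjoint. By the Borel–Cantelli lemma, $Y$ lies in one of them almost surely. On each box, the series $f_y$ converges uniformly by (8). We also need the convex function
$$V(y)=\sum_j\min\{\tau_j,1\}\,(2|y_j|-\tau_j)_+ ,$$
which satisfies $V(0)=0$ and
$$V(y+y')\le V(y)+2\sum_j\tau_j|y_j'|. \tag{9}$$

**Lemma 3.1.** *There are numbers $\pi_Q>0$, indexed by the boxes and summing to one, such that*
$$\pi_Q^{-1}\le e^{CN+V(y)}\quad\text{for all }y\in Q.$$
*Moreover, $\mathbb E\,e^{pV(Y)}\le e^{C_pN}$ for every $p>0$.*

*Proof.* Put $\beta_j=\tau_j\min\{\tau_j,1\}$, and let $\pi_{Q_{\mathbf m}}$ be proportional to $\exp(-\sum_j\beta_j|m_j|)$. The normalizing sum is $\prod_j\coth(\beta_j/2)$. For $j\in I_\ell$, the logarithm of the $j$-th factor is at most $C(1+L-\ell)$ if $\ell\le L$, and at most $Ce^{-\tau_j}$ if $\ell>L$. Since $\sharp I_\ell\le CN2^{n(\ell-L)}$, the product is at most $e^{CN}$.

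If $y\in Q_{\mathbf m}$ and $m_j\ne0$, then $2|y_j|-\tau_j\ge(4|m_j|-3)\tau_j\ge|m_j|\tau_j$. Hence $\sum_j\beta_j|m_j|\le V(y)$, which proves the first claim.

The expectation $\mathbb E\,e^{pV(Y)}$ factorizes over $j$. There are at most $CN$ factors with $\ell\le L$, each bounded by $2e^{2p^2}$. A factor with $\ell>L$ is bounded by $1+2e^{2p^2-p\tau_j}$. Summing the logarithms proves the second claim. □

### 3.2 Cubature on one box

For a box $Q$, let $\bar y=\mathbb E[Y\mid Y\in Q]$. This sequence is finitely supported. Define
$$H_Q(\mathbf x)=\prod_{i=1}^d\big(|f_{\bar y}(x_i)|+b\big),\qquad s_1=\frac1q+\frac12 .$$

**Lemma 3.2.** *Let $X\subset D$ be finite and nonempty, let $Q$ be a box, and let $M>0$ be real. There is a sum $g_Q$ of at most $M$ symmetric terms such that*
$$\big|\mathbb E[P_{\mathbf x}(Y)\mid Y\in Q]-g_Q(\mathbf x)\big|\le e^{CN}d^{\,C}\sqrt{\log(2\,\sharp X)}\;M^{-s_1}H_Q(\mathbf x)\qquad(\mathbf x\in X^d),$$
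*where $C$ does not depend on $X$, $Q$ or $M$.*

*Proof.* Condition on $Y\in Q$. The variables $W_j=Y_j-\bar y_j$ are independent and centered, and $|W_j|\le2\tau_j$. For $\zeta\in\mathbb C$, put
$$F(\zeta)=\prod_{i=1}^d\Big(f_{\bar y}(x_i)+\sum_j\zeta^{w_j}W_j\psi_j(x_i)\Big)=\sum_{l\ge0}F_l\zeta^l .$$
By the definition of $b$, this power series converges absolutely for $|\zeta|\le R$, and $|F(\zeta)|\le H_Q(\mathbf x)$ there. Also, $F(1)=P_{\mathbf x}(Y)$.

Let $\zeta$ be uniformly distributed on the circle $|\zeta|=R$, independently of $W$. For an integer $G\ge0$ we have $\zeta^{1-G}/(\zeta-1)=\sum_{l\ge G}\zeta^{-l}$, and hence
$$\mathbb E F(1)=\sum_{l<G}\mathbb E F_l+\mathbb E\operatorname{Re}\frac{\zeta^{1-G}F(\zeta)}{\zeta-1}. \tag{10}$$
We approximate the two parts separately.

*The first part* equals the finite sum
$$\sum_{\nu:\ \sum_jw_j\nu_j<G}\frac{\mathbb E[W^\nu]}{\nu!}\,\partial^\nu P_{\mathbf x}(\bar y).$$
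A multi-index $\nu$ with an entry equal to $1$ contributes nothing. For every other $\nu$, replace $\partial^\nu$ by a forward difference quotient. This uses $\prod_j(\nu_j+1)$ nodes, and neither the nodes nor the weights depend on $\mathbf x$. Since $X^d$ is finite and $H_Q>0$, a sufficiently small step makes the total error at most $R^{-qGs_1}H_Q(\mathbf x)$. By (8) and $\rho_j\ge R>1$, the number of nodes is at most
$$R^{qG}\prod_j\Big(1+\sum_{m\ge2}(m+1)\rho_j^{-qm}\Big)\le R^{qG}\exp\Big(C\sum_j\rho_j^{-2q}\Big)\le e^{CN}R^{qG}.$$

*The second part* is the mean of a real random variable bounded by $CR^{-G}H_Q(\mathbf x)$. Replace it by an average over $\lceil R^{qG}\rceil$ independent samples of $(\zeta,W)$. By Hoeffding's inequality and a union bound over $X^d$, the samples can be chosen so that the error is at most
$$C\sqrt{d\log(2\,\sharp X)}\;R^{-G-qG/2}H_Q(\mathbf x)\quad\text{for all }\mathbf x\in X^d .$$
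Note that $G+qG/2=qGs_1$. Each sample has the form $\operatorname{Re}\big[z\prod_i(v(x_i)+\mathrm i\,v'(x_i))\big]$, with $z\in\mathbb C$ and real $v,v'\in C(\overline D)$. Interpolating the polynomial $y\mapsto\prod_i(v(x_i)+y\,v'(x_i))$ at $y=0,\dots,d$ expresses the sample as a sum of $d+1$ real symmetric terms.

In total we have used at most $M_0R^{qG}$ terms, where $M_0=e^{CN}+2(d+1)$. If $M\ge M_0$, take the largest $G$ with $M_0R^{qG}\le M$. Then $R^{-qG}\le R^qM_0/M$, and the claim follows. If $M<M_0$, take $g_Q=0$. The error is then at most $H_Q\le(M_0/M)^{s_1}H_Q$. □

### 3.3 Summation over the boxes

We now choose $L$ so that $d^\theta\le N\le2^nd^\theta$. Since $\sqrt d=(d^\theta)^{1+\kappa/n}$, this gives
$$\sqrt d\;2^{-\kappa L}\le N,\qquad\log d\le CN. \tag{11}$$
The next lemma compares the accumulated error bounds with the value of $\mu$ at the same point.

**Lemma 3.3.** *For all $\mathbf x\in D^d$,*
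$$\sum_Q\mathbb P(Y\in Q)\,\pi_Q^{-s_1}H_Q(\mathbf x)\le e^{CN}\mu(\mathbf x).$$

*Proof.* If $Y\in Q$, then $|f_{\bar y}-f|\le b$. By Lemma 3.1, the sum is therefore at most
$$e^{CN}\,\mathbb E\Big[e^{s_1V(Y)}\prod_i\big(|f(x_i)|+2b\big)\Big].$$
Take $a$ from Lemma 2.4. By (8) and (9),
$$s_1V(Y)\le s_1V(Y^\perp)+u|Y_a|\quad\text{with }u=C2^{-\kappa L}.$$
By (8) and (11), each of $b\sqrt d$, $u\sqrt d$ and $u^2$ is at most $CN$. We apply (7) with $2b$ in place of $b$ and integrate over $Y_a$. This bounds the sum by
$$e^{CN}\sqrt d\;\Pi_a(\mathbf x)\;\mathbb E\big[e^{s_1V(Y^\perp)+Z/2}\big].$$
Since $V$ is convex and $Y_a$ is centered and independent of $Y^\perp$, Jensen's inequality gives
$$\mathbb E\,e^{pV(Y^\perp)}\le\mathbb E\,e^{pV(Y)}\le e^{C_pN}\qquad(p>0).$$
Hölder's inequality, with exponent $1+\delta$ on $e^{Z/2}$, now shows that $\mathbb E\big[e^{s_1V(Y^\perp)+Z/2}\big]\le e^{CN}$. Lemma 2.3 and (11) complete the proof. □

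**Theorem 3.4.** *Assume (A1) and (A2), and let $0<s<\alpha-\frac12$. For all even $d$ and all $r\ge1$,*
$$\Delta_d^{\rm sym}(r)\le\exp(C_sd^\theta)\,r^{-s}.$$

*Proof.* Since $\alpha-\frac12=\frac{2\kappa}n+\frac12$, we can choose $\sigma$ and $q$ so that $s_1>s$. Let $\vartheta$ be the Hölder exponent of $K$, and put $h=(d\,r^s)^{-1/\vartheta}$. Choose $X\subset D$ with $\sharp X\le Ch^{-n}$ such that the open balls of radius $h$ around its points cover $\overline D$.

Apply Lemma 3.2 to each box with $M=r\pi_Q$, and set $g_0=\sum_Q\mathbb P(Y\in Q)\,g_Q$. This is a sum of at most $r$ symmetric terms. By Lemma 3.3 and $\log(2\,\sharp X)\le C\log(dr)$,
$$|g_0-\mu|\le\varepsilon\mu\quad\text{on }X^d,\qquad\varepsilon=e^{CN}r^{-s}.$$

If $\varepsilon>\frac12$, we use the constant function $\gamma_d$ instead. By (3), its distortion is at most $k\log(1/\delta)\le Cd\,\varepsilon$, which suffices.

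Suppose that $\varepsilon\le\frac12$. Let $(\varphi_z)_{z\in X}$ be a continuous partition of unity on $\overline D$ subordinate to the balls. Replace each factor $v$ in $g_0$ by $\sum_zv(z)\varphi_z$, and call the result $g$. It has the same number of terms. The value $g(\mathbf x)$ is a convex combination of values $g_0(\mathbf z)$ with $\mathbf z\in X^d$ and $|z_i-x_i|\le h$ for all $i$. For such $\mathbf z$, (A1) and (3) give
$$|\log\mu(\mathbf z)-\log\mu(\mathbf x)|\le Cd\,h^\vartheta=Cr^{-s}.$$
Hence $\Delta(g)\le2\varepsilon+Cr^{-s}$. □

## 4 Sharp rank bounds

### 4.1 The Matérn family

It remains to estimate $\eta_r$ and to show that the rates in Theorem 3.4 cannot be improved. Both lower bounds use the following test functions.

For $m\ge1$, choose $z_1,\dots,z_m$ as the centers of disjoint balls of radius $h=c\,m^{-1/n}\le1$ inside $D_0$. Fix a smooth function $\varphi$ with compact support in the open unit ball and $\varphi(0)=1$. For $v\in\mathbb R^m$, put $\chi_v=\sum_iv_i\,\varphi((\cdot-z_i)/h)$. Then
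$$\chi_v(z_i)=v_i,\qquad\|\chi_v\|_{H^{\kappa+n/2}}\le C\,m^{\kappa/n}\|v\|_2 . \tag{12}$$
Indeed, $\|\chi_v\|_{H^l}\le Ch^{n/2-l}\|v\|_2$ holds for integers $l\ge0$ because the supports are disjoint, and for real $l\ge0$ by interpolation.

The order in the next lemma is familiar from the entropy numbers of Besov embeddings [6]. We give a direct proof for the set $\mathcal S$.

**Lemma 4.1.** *If $K$ is bounded and (A3) holds, then $\eta_r^2\ge c(\log2r)^{-\alpha}$. If (A1) and (A2) hold, then $\eta_r^2\le C(\log2r)^{-\alpha}$.*

*Proof.* For the lower bound, let $N=\lceil8\log(r+1)\rceil$ and $m=2N$, and group the points $z_i$ into $N$ pairs. A word in $\{0,1\}^N$ selects one point from each pair. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all words. A greedy choice therefore gives $r+1$ words with mutual distances greater than $N/4$.

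For each of these words, average $f$ over the selected points. The average has norm at most $C$, and it is nonzero by (A3). Normalizing it gives $U=\int f\,d\nu\in\mathcal S$, where $\nu$ has mass at least $c/N$ at each selected point.

Consider two words, with variables $U,U'$ and measures $\nu,\nu'$. Let $v$ be the indicator vector of the points selected by the first word only. Then (A3) and (12) give
$$c\le\int\chi_v\,d(\nu-\nu')\le CN^{\kappa/n+1/2}\|U-U'\|_{L^2(\Omega)} .$$
Since $\kappa/n+1/2=\alpha/2$, the lower bound follows.

For the upper bound, use the boxes of Section 3.1 with $\sigma=\kappa/2$, an arbitrary $L$ and $N=2^{nL}$. Put $\Lambda=N2^{\kappa L}$. For $a\in\mathcal S$, the vector $\Lambda a$ lies in a box, and $V(\Lambda a)\le CN$ by (8) and (9). By Lemma 3.1, this box has $\pi_Q\ge e^{-C_1N}$. Thus at most $e^{C_1N}$ boxes occur. If $\Lambda a$ and $\Lambda a'$ lie in the same box, then
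$$\Lambda^2\|a-a'\|^2\le\sum_j2\tau_j\,\Lambda|a_j-a_j'|\le CN,$$
so $\|a-a'\|^2\le CN^{-\alpha}$. By the pigeonhole principle, $\eta_r^2\le CN^{-\alpha}$ whenever $r\ge e^{C_1N}$. Take the largest such $L$. If there is none, then $r$ is bounded and $\eta_r\le2$ suffices. □

**Lemma 4.2.** *Under (A1) and (A3), $\Delta_d^{\rm mid}(r)\ge c\,d^{-1}r^{1/2-\alpha}$.*

*Proof.* Fix $x_0\in D$. By (3), with $\gamma_0=1$,
$$\mu(x,x_0,\dots,x_0,y)=\gamma_{d-2}\big(K(x,y)+(d-2)K(x,x_0)K(y,x_0)\big)\le(d-1)\gamma_{d-2}.$$
Suppose that $g$ has middle rank at most $r$ and satisfies (2). Restricting $g$ in the same way yields a kernel $\widehat K$ of rank at most $r+1$ with $|K-\widehat K|\le d(e^t-1)$.

Take $m=2(r+1)$ points as in (12). Applying (A3) to $\chi_v$ and the measure with masses $v_i$ at $z_i$ shows that every eigenvalue of the matrix $(K(z_i,z_j))$ is at least $c\,m^{-2\kappa/n}$. Its Frobenius distance from any matrix of rank at most $m/2$ is therefore at least $c\,m^{1/2-2\kappa/n}$. It follows that $m\,d\,(e^t-1)\ge c\,m^{1/2-2\kappa/n}$, which implies the claim. □

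We can now state the main result.

**Theorem 4.3.** *Let $f$ be a Matérn field of smoothness $\kappa>0$ on a nonempty bounded open set $D\subset\mathbb R^n$. Put $\alpha=1+2\kappa/n$ and $\theta=n/(2n+2\kappa)$, and let $\Delta_d(r)$ be any of the four quantities in (4). There are constants $c_0,c,C>0$ such that the following holds for all even $d\ge2$ and all $r\ge1$.*

*(a) If $\log2r\le c_0d^\theta$, then*
$$\frac{c\,d}{(\log2r)^\alpha}\le\Delta_d(r)\le\frac{C\,d}{(\log2r)^\alpha}.$$

*(b) For every $0<s<\alpha-\frac12$, with a constant $C_s$ independent of $d$ and $r$,*
$$c\,d^{-1}r^{-(\alpha-1/2)}\le\Delta_d(r)\le\exp(C_sd^\theta)\,r^{-s}.$$

*Proof.* The distortion does not change when $f$ is rescaled, so we may assume unit variance. Theorem 2.2 with $p=k$, Theorem 2.5 and Lemma 4.1 give
$$c\,d(\log2r)^{-\alpha}-\tfrac12\log2r\le\Delta_d(r)\le C\,d(\log2r)^{-\alpha}+\log r+C\log d .$$
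In the range of (a),
$$d(\log2r)^{-\alpha}\ge c_0^{-\alpha}d^\theta\ge c_0^{-1-\alpha}\log2r .$$
For sufficiently small $c_0$, the logarithmic terms are therefore absorbed. Part (b) follows from Lemma 4.2 and Theorem 3.4. □

**Corollary 4.4.** *In the setting of Theorem 4.3, let $r(d,\varepsilon)$ be the least $r$ with $\Delta_d(r)\le\varepsilon$. For all sufficiently large even $d$, uniformly in $0<\varepsilon\le1$,*
$$\log r(d,\varepsilon)\asymp d^\theta+\log(1/\varepsilon).$$
*Moreover, for each $0<s<\alpha-\frac12$, the best constant in the upper bound of (b) satisfies*
$$\sup_{r\ge1}\,r^s\Delta_d(r)=\exp(\Theta(d^\theta))\quad\text{as }d\to\infty.$$

*Proof.* Both upper bounds follow from (b). For large $d$, part (a) gives $\Delta_d(r_*)\ge c\,d^\theta>1$ at $r_*=\lfloor\frac12\exp(c_0d^\theta)\rfloor$. This proves the lower bound on the supremum and shows that $\log r(d,\varepsilon)\ge c\,d^\theta$. The lower bound in (b) then gives
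$$\log(1/\varepsilon)\le C\log r(d,\varepsilon)+\log d+C\le C'\log r(d,\varepsilon).\qquad\square$$

The transition between the two regimes is abrupt. At rank $r_*$, every approximation is wrong somewhere by a factor $\exp(c\,d^\theta)$. A fixed power of $r_*$ already suffices for a relative error of $\exp(-d^\theta)$ everywhere.

**Remark 4.5** (Other tree formats). Every binary dimension tree has a node with between $d/3$ and $2d/3$ leaves. By Theorem 2.2, the lower bound in (a) thus holds for every hierarchical tensor format on such a tree, with constants independent of the tree.

**Remark 4.6** (KL truncation). Let $f_N$ be the $N$-term KL truncation of $f$. At some point $x$, its variance is at most $1-|D|^{-1}\sum_{j>N}\lambda_j$. Evaluating at $(x,\dots,x)$ and using $\lambda_j\asymp j^{-\alpha}$ shows that $\Delta(\mu_{f_N}^d)\le1$ requires $N\ge c\,d^{\,n/(2\kappa)}$. The exact middle rank of $\mu_{f_N}^d$ is $\binom{N+k-1}{k}$ [8, Section 3.3]. For $\kappa\le n/2$, this is exponential in $d$, whereas the optimal rank is subexponential for every $\kappa>0$.

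### 4.2 Arbitrarily fast decay of the KL eigenvalues

The exponent $\theta$ tends to zero as $\kappa\to\infty$. One might therefore expect polynomial ranks for analytic covariances such as $\exp(-|x-y|^2/l_c^2)$. The following result excludes this.

**Corollary 4.7.** *Assume $K\ge0$ and fix $t>0$. The least TT rank needed for distortion at most $t$ is bounded by a polynomial in $d$ if and only if the variables $f(x)$, $x\in D$, span a finite-dimensional space.*

*Proof.* If the span has dimension $m$, then products of $p\le k$ values of $f$ span a space of dimension at most $\binom{m+p-1}{p}$. Hence all TT ranks of $\mu$ itself are $O(d^{\,m-1})$.

Otherwise, for each $m\ge2$ there are linearly independent variables $f(z_1),\dots,f(z_m)$. The set $\mathcal S$ then contains a nonempty relatively open subset of an $(m-1)$-dimensional sphere, so $\eta_r\ge c_mr^{-1/(m-1)}$. Theorem 2.2 gives
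$$d\,r^{-2/(m-1)}\le C_m(t+\log2r),$$
and consequently $r\ge c_{m,t}(d/\log d)^{(m-1)/2}$. Since $m$ is arbitrary, no polynomial bound holds. □

## 5 Application to diffusion equations with Matérn forcing

Consider the problem studied in [8, Section 5],
$$-\operatorname{div}(\mathsf a\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D .$$
We call $\mathsf a$ *admissible* if it is measurable and lies between two positive constants. The weak solution operator $T_{\mathsf a}$ then maps $C(\overline D)$ boundedly into the bounded continuous functions on $D$, and it preserves nonnegativity [7, Chapter 8]. Hence $(T_{\mathsf a}v)(x)=\int v\,dG_x$ for nonnegative measures $G_x$ on $\overline D$ of uniformly bounded mass. By Fubini's theorem, $\mu_u^d=T_{\mathsf a}^{\otimes d}\mu_f^d$.

**Theorem 5.1.** *Let $f$ be a Matérn field of smoothness $\kappa$, and let $d$ be even.*

*(a) Let $0<s<\alpha-\frac12$ and $r\ge1$. There are $v_1,\dots,v_r\in C(\overline D)$ and $\omega_1,\dots,\omega_r\in\mathbb R$ such that, simultaneously for all admissible $\mathsf a$, the function*
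$$\sum_{m=1}^r\omega_m\,(T_{\mathsf a}v_m)^{\otimes d}$$
*approximates $\mu_u^d$ with distortion at most $\exp(C_sd^\theta)\,r^{-s}$. The constant $C_s$ does not depend on $\mathsf a$.*

*(b) Let $\mathsf a$ be admissible and infinitely differentiable on some ball in $D$. There is $c>0$ such that, if $\log2r\le c\,d^{\,n/(2n+2\kappa+4)}$, every approximation of $\mu_u^d$ with middle rank at most $r$ has distortion at least $c\,d(\log2r)^{-\alpha-4/n}$.*

*Proof.* For (a), take $g$ from Theorem 3.4. By continuity, (2) holds on $\overline D^d$. Integrating it against $G_{x_1}\otimes\dots\otimes G_{x_d}$ gives the claim.

For (b), note that the covariance of $u$ is bounded and nonnegative. Let $D_0$ be a ball whose closure lies in the open ball where $\mathsf a$ is smooth. For $\chi\in C_c^\infty(D_0)$, the function $v=-\operatorname{div}(\mathsf a\nabla\chi)$ belongs to $C_c^\infty(D_0)$ and satisfies
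$$T_{\mathsf a}v=\chi,\qquad\|v\|_{H^{\kappa+n/2}}\le C\|\chi\|_{H^{\kappa+2+n/2}} .$$
Given a finitely supported signed measure $\nu$, put $\nu'=\int G_x\,d\nu(x)$. Then $\int\chi\,d\nu=\int v\,d\nu'$ and $\int u\,d\nu=\int f\,d\nu'$. For the Matérn field, (A3) holds for all finite signed measures, and hence for $\nu'$. Thus $u$ satisfies (A3) with $\kappa+2$ in place of $\kappa$. Theorem 2.2 and the lower bound in Lemma 4.1 now give the claim, as in the proof of Theorem 4.3(a). □

Part (a) requires $r$ deterministic solves, and the norm of the solution operator does not enter the error bound. Part (b) shows that elliptic smoothing does not restore polynomial ranks. The exponents in the two parts differ, and we do not determine the sharp one for $u$.

## 6 Conclusions

For Matérn fields, the convergence rates of [8] extend to the pointwise relative error, and they are attained by symmetric CP approximations. The optimal constant is $\exp(\Theta(d^{\,n/(2n+2\kappa)}))$. Neither the TT format nor any other binary tree format improves this order. For general nonnegative covariances, a fixed pointwise relative accuracy is possible with ranks polynomial in $d$ only when the KL expansion is finite.

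The superpolynomial lower bounds concern relative accuracy in point values and mixed moments. They do not apply to the $L^2$ error, so they are consistent with the small ranks observed in [8]. We have not tracked the constants, and the rule in Section 3 may have negative weights. Whether the same rates can be reached with positive weights is left open.
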